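# A log-variance characterization of the Linnik, Laplace and normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-moment estimator of the Linnik index can exceed the admissible value 2. We show that its limit is at most 2 for every symmetric geometrically infinitely divisible law with finite log-variance, and equals 2 only for the Laplace law. More generally, among symmetric Lévy processes stopped at an independent time, Brownian motion minimizes the variance of $\log|X|$. The excess variance bounds the Kolmogorov distance to the minimizer linearly. We also obtain sharp comparisons between any two fractional moments with orders in $(-1,2]$.

## 1 Introduction

The Linnik $\mathrm L(\alpha,\gamma)$ distribution [11] is a common model for peaked and heavy-tailed data such as financial returns [5, 10]. Its characteristic function (ch.f.) is
$$
(1+|\gamma\lambda|^\alpha)^{-1},\qquad 0<\alpha\le2,\quad\gamma>0,
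$$
and $\alpha=2$ gives the Laplace law. Linnik laws form a small part of the class of geometrically infinitely divisible (g.i.d.) laws, which can be written as geometric random sums of i.i.d. terms for every value of the geometric parameter. By [9], the symmetric g.i.d. laws are exactly those with ch.f. $(1+\Psi)^{-1}$, where
$$
\Psi(\lambda)=b\lambda^2+\int(1-\cos\lambda x)\,\nu(dx), \tag{1.1}
$$
$b\ge0$, and $\nu$ is a symmetric Lévy measure.

For a $\mathrm L(\alpha,\gamma)$ variable $L$, Cahoy [4] obtained
$$
\mathbf E\log|L|=\log\gamma-\mathbb C,\qquad \operatorname{Var}\log|L|=\frac{\pi^2}{12}+\frac{\pi^2}{3\alpha^2}, \tag{1.2}
$$
where $\mathbb C$ is Euler's constant. Solving the sample versions of these equations gives his estimators $\hat\alpha$ and $\hat\gamma$. If the observations are i.i.d. copies of any $X$ with $\pi^2/12<\operatorname{Var}\log|X|<\infty$, the estimators converge almost surely to
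$$
\alpha_*=\frac{\pi}{\sqrt{3(\operatorname{Var}\log|X|-\pi^2/12)}},\qquad \gamma_*=\exp(\mathbf E\log|X|+\mathbb C). \tag{1.3}
$$

Nothing in (1.3) forces $\alpha_*\le2$. Indeed, Cahoy and Woyczyński [5] report $\hat\alpha=2.445$ for daily S&P 500 log returns, with 95% interval $(2.364,\,2.529)$, and conclude that the Linnik model fits badly. This raises two questions. Can such a value come from a symmetric g.i.d. law that is not Linnik? And does a value close to 2 say anything about the law when the Linnik model is not assumed?

The closest earlier results compare with the second or the fourth moment. Klebanov, Kakosyan and Volchenkova [8] proved that, among symmetric infinitely divisible laws with a given variance, the normal law maximizes $\mathbf E|X|^p$ for $0<p<2$. Their proof, like Haagerup's approach [6] to the Khinchin inequality, uses the Fourier formula for absolute moments. Malliaris [13] compared the orders $p\in(-1,2)$ and 2 under convexity assumptions on the ch.f. Arizmendi [1] proved a fourth moment theorem for infinitely divisible laws, and Arizmendi and Jaramillo [2] bounded the Kolmogorov distance to the normal law by a multiple of the square root of the excess kurtosis.

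These results do not apply to laws with Linnik tails, for which the variance is infinite. Moreover, [8] relies on the fact that the two ch.f.'s are ordered once the variances are matched. When a lower moment is matched, they may cross many times.

Our aim is to answer both questions by means of one inequality. Let $Y$ be a symmetric Lévy process, $B$ a Brownian motion, and $T>0$ an independent random time. Scale $B$ so that $\mathbf E\log|Y_T|=\mathbf E\log|B_T|$. Assuming only that the two log-variances are finite, we prove that
$$
\sup_x\big|\mathbf P(Y_T\le x)-\mathbf P(B_T\le x)\big|\le\frac8\pi\Big(\operatorname{Var}\log|Y_T|-\operatorname{Var}\log|B_T|\Big). \tag{1.4}
$$
Constant, exponential and Mittag-Leffler times give quantitative characterizations of the normal, Laplace and Linnik laws, respectively. We also extend the inequality of [8] from the pairs $(p,2)$ to all pairs of orders in $(-1,2]$, and to random times.

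Section 2 represents the ch.f. of $Y_T$ through the level sets of $\Psi$. Section 3 proves (1.4) and applies it to $\hat\alpha$. Section 4 treats fractional moments. In Section 5 we test the sharpness of the results on explicit examples, and Section 6 lists what remains open.

## 2 Level-set representation of the random variable $Y_T$

Throughout, $\mathbf Ee^{i\lambda Y_t}=e^{-t\Psi(\lambda)}$ with $\Psi$ as in (1.1), and $B$ corresponds to $\Psi(\lambda)=\lambda^2$. The time $T$ takes values in $(0,\infty)$. We write $Z_k$ for a gamma variable with shape $k$ and scale 1, and $Z=Z_1$. Auxiliary random variables are independent unless stated otherwise. For a set $A$, $|A|$ is its Lebesgue measure and $\ell(A)=\int_A d\lambda/\lambda$. A function $f$ on $(0,\infty)$ is *superadditive* if $f(u+w)\ge f(u)+f(w)$.

We begin with two classical facts.

**Result 1.** *(a) The function $\sqrt\Psi$ is subadditive. (b) For nonempty compact sets $A,A'\subset\mathbb R$, we have $|A+A'|\ge|A|+|A'|$.*

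Part (a) follows from $1-\cos2x=2\sin^2x$, the bound $|\sin(x+y)|\le|\sin x|+|\sin y|$, and Minkowski's inequality. Part (b) is the one-dimensional Brunn–Minkowski inequality.

For $u>0$, let
$$
A_u=\{\lambda\ge0:\Psi(\lambda)\le u^2\}.
$$
These sets are closed, increase with $u$, and contain a right neighborhood of 0. By Result 1(a),
$$
A_u+A_w\subset A_{u+w}. \tag{2.1}
$$
Put $\tau=\sqrt{Z/T}$. Since $\mathbf P(\tau\ge u)=\mathbf Ee^{-Tu^2}$, the ch.f.'s of $Y_T$ and $B_T$ are
$$
\psi(\lambda)=\mathbf P(\lambda\in A_\tau),\qquad\psi_0(\lambda)=\mathbf P(\lambda\le\tau),\qquad\lambda\ge0. \tag{2.2}
$$
The density of $\tau$ is $\rho(u)=2u\,\mathbf E(Te^{-Tu^2})$, so that
$$
\rho(u)/u\ \text{ is positive and nonincreasing.} \tag{2.3}
$$

Level sets of $\Psi$ were used in [7] to describe transition densities, and level sets of ch.f.'s were used in [14] to compare moments. We measure the deviation of $A_u$ from the Brownian level set $[0,u]$ by
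$$
g_p(u)=\int_0^\infty\big(\mathbf 1\{u\lambda\in A_u\}-\mathbf 1\{\lambda\le1\}\big)\lambda^{-1-p}\,d\lambda,\qquad-1<p<2. \tag{2.4}
$$
The integrand vanishes near 0 and is nonnegative for $\lambda>1$, so $g_p(u)\in(-\infty,\infty]$. We also put
$$
h_x(u)=\frac{|A_u\cap[0,ux]|}{u}\in[0,x],\qquad x>0.
$$
The next statement uses a layer-cake argument familiar from Brunn–Minkowski inequalities for decreasing densities (see [12]).

**Proposition 1.** *The functions $uh_x(u)$ and $ug_p(u)$ are superadditive in $u$, and*
$$
g_p(u)=(1+p)\int_0^\infty\big(h_x(u)-\min(x,1)\big)x^{-2-p}\,dx. \tag{2.5}
$$

**Proof.** By (2.1),
$$
(A_u\cap[0,ux])+(A_w\cap[0,wx])\subset A_{u+w}\cap[0,(u+w)x].
$$
Result 1(b) now gives the claim for $h_x$. To obtain (2.5), insert $\lambda^{-1-p}=(1+p)\int_\lambda^\infty x^{-2-p}dx$ into (2.4) and exchange the integrals, which is allowed because the negative part is integrable. Subtracting a linear function preserves superadditivity, so (2.5) gives the claim for $g_p$. ∎

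The function $\psi$ need not be monotone, but it can still be handled like a survival function. Call a measurable $\phi:\mathbb R\to[0,1]$ *admissible* if $\int(1+|y|)\,|\phi(y)-\mathbf 1\{y\le0\}|\,dy<\infty$. For such $\phi$, define
$$
m(\phi)=\int\big(\phi(y)-\mathbf 1\{y\le0\}\big)dy,\qquad m_2(\phi)=2\int y\big(\phi(y)-\mathbf 1\{y\le0\}\big)dy,
$$
and $v(\phi)=m_2(\phi)-m(\phi)^2$. For a survival function, $m$ and $v$ are the mean and the variance. In general,
$$
v(\phi)=2\iint_{y<y'}(1-\phi(y))\,\phi(y')\,dy\,dy'\ge0. \tag{2.6}
$$
To see this, let $a_+=\int_0^\infty\phi$ and $a_-=\int_{-\infty}^0(1-\phi)$, so that $m=a_+-a_-$. The regions where $y$ and $y'$ have the same sign contribute $m_2-a_+^2-a_-^2$ to the right side, and the remaining region contributes $2a_+a_-$. Replacing $\phi$ by $\phi(\cdot+\kappa)$ decreases $m$ by $\kappa$ and leaves $v$ unchanged.

If $\Phi$ is a random function with values in $[0,1]$ and $\mathbf E\Phi$ is admissible, then $\Phi$ is almost surely admissible and
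$$
m(\mathbf E\Phi)=\mathbf E\,m(\Phi),\qquad v(\mathbf E\Phi)=\mathbf E\,v(\Phi)+\operatorname{Var}m(\Phi). \tag{2.7}
$$
Indeed, $\Phi(y)-\mathbf 1\{y\le0\}$ has a fixed sign for each $y$, so Fubini's theorem applies to both $m$ and $m_2$.

**Proposition 2.** *Let $X=Y_T$ satisfy $\mathbf E\log^2|X|<\infty$. Then $\phi_u(y)=\mathbf 1\{e^y\in A_u\}$ is admissible for every $u>0$. With $g=g_0$ and $V(u)=v(\phi_u)$,*
$$
\mathbf E\log|X|=-\mathbb C-\mathbf E\big(\log\tau+g(\tau)\big), \tag{2.8}
$$
$$
\operatorname{Var}\log|X|=\frac{\pi^2}{12}+\mathbf EV(\tau)+\operatorname{Var}\big(\log\tau+g(\tau)\big). \tag{2.9}
$$

**Proof.** Let $K$ be a standard Cauchy variable. Computing $\mathbf Ee^{isKX}$ in two ways gives
$$
\mathbf Ee^{-s|X|}=\mathbf E\psi(s|K|),\qquad s>0. \tag{2.10}
$$
Hence $R=\log Z-\log|X|$ has the survival function $\mathbf E\phi(y+\log|K|)$, where $\phi(y)=\psi(e^y)$. The variable $\log|K|$ has mean 0 and variance $\pi^2/4$. By (2.7), $\phi$ is admissible, $\mathbf ER=m(\phi)$, and $\operatorname{Var}R=v(\phi)+\pi^2/4$. Since $\log Z$ has mean $-\mathbb C$ and variance $\pi^2/6$, we get
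$$
\mathbf E\log|X|=-\mathbb C-m(\phi),\qquad\operatorname{Var}\log|X|=\frac{\pi^2}{12}+v(\phi).
$$
By (2.2), $\phi=\mathbf E\phi_\tau$. Thus $\phi_u$ is admissible for almost every $u$, and for every $u$ by monotonicity in $u$. Finally $m(\phi_u)=\log u+g(u)$, and a second application of (2.7) gives both formulas. ∎

## 3 The log-variance inequality and the limit of $\hat\alpha$

Let $d_K$ denote the Kolmogorov distance.

**Theorem 1.** *Assume that $\mathbf E\log^2T<\infty$ and $\mathbf E\log^2|Y_T|<\infty$. Choose $c>0$ such that $\mathbf E\log|Y_T|=\mathbf E\log|cB_T|$, and let*
$$
\Delta=\operatorname{Var}\log|Y_T|-\operatorname{Var}\log|B_T|.
$$
*Then $\Delta\ge0$, and*
$$
d_K(Y_T,cB_T)\le\frac1\pi\int_0^\infty|\psi(\lambda)-\psi_0(c\lambda)|\,\frac{d\lambda}\lambda\le\frac8\pi\,\Delta. \tag{3.1}
$$
*Moreover, $\Delta=0$ if and only if $Y$ has the law of $cB$.*

**Proof.** Replacing $Y$ by $Y/c$, we may assume that $c=1$. For Brownian motion, $g=V=0$. Hence Proposition 2 shows that $g(\tau)$ is square integrable, that $\mathbf Eg(\tau)=0$, and that
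$$
\Delta=\mathbf EV(\tau)+\mathbf E\big(g(\tau)^2\big)+2\,\mathbf E\big(g(\tau)\log\tau\big). \tag{3.2}
$$
We write $x^\pm=\max(\pm x,0)$ and set $\eta(u)=V(u)+g(u)^-$.

*Step 1: $\Delta\ge\mathbf E\eta(\tau)$.* Let $U$ have density $2w$ on $(0,1)$, and let $\tau'=\sqrt{Z_2/T}$. Since $U^2Z_2$ is exponential, we may take $\tau=U\tau'$. Define
$$
\bar g(u)=\mathbf Eg(uU)=\frac2{u^2}\int_0^uwg(w)\,dw.
$$
The integral converges absolutely by (2.3) and the integrability of $g(\tau)$. Proposition 1 gives
$$
wg(w)+(u-w)g(u-w)\le ug(u),\qquad0<w<u.
$$
Integrating over $w$ yields $\bar g\le g$. The function $\bar g$ is locally absolutely continuous with $\bar g'=2(g-\bar g)/u$ almost everywhere, so it is nondecreasing. (This property of averages of superadditive functions goes back to [3].) As $\mathbf E\bar g(\tau')=\mathbf Eg(\tau)=0$, there is a point $u_0$ with $\bar g(u_0)=0$.

We split $\log\tau=\log\tau'+\log U$ and treat the two terms separately. For $u>u_0$,
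$$
\mathbf E\,\bar g(uU)^+\le\bar g(u)\,\mathbf P(uU>u_0)=\bar g(u)\Big(1-\frac{u_0^2}{u^2}\Big)\le2\bar g(u)\log\frac u{u_0}.
$$
For $u\le u_0$, the first expression is zero and the last is nonnegative. Therefore
$$
2\,\mathbf E\big(g(\tau)\log\tau'\big)=2\,\mathbf E\Big(\bar g(\tau')\log\frac{\tau'}{u_0}\Big)\ge\mathbf E\,\bar g(\tau)^+. \tag{3.3}
$$
Next, if $U'$ is an independent copy of $U$, then $UU'$ has density $-4w\log w$ on $(0,1)$. Hence
$$
2\,\mathbf E\big(g(\tau)\log U\big)=-\mathbf Eg(\tau'UU')=-\mathbf E\bar g(\tau), \tag{3.4}
$$
with absolute convergence by the Cauchy–Schwarz inequality. Adding (3.3) and (3.4), and using $\bar g\le g$, we obtain
$$
2\,\mathbf E\big(g(\tau)\log\tau\big)\ge\mathbf E\,\bar g(\tau)^-\ge\mathbf E\,g(\tau)^-.
$$
Together with (3.2), this proves Step 1. In particular, $\Delta\ge0$.

*Step 2: $\ell([0,2u]\setminus A_{2u})\le\eta(u)$ for every $u>0$.* Suppose that $\lambda>0$ and $\lambda\notin A_{2u}$. By (2.1), the points $s$ and $\lambda-s$ cannot both belong to $A_u$. Thus $|[0,\lambda]\setminus A_u|\ge\lambda/2$. Put
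$$
\ell_-=\ell([0,\lambda]\setminus A_u),\qquad\ell_+=\ell(A_u\cap(\lambda,\infty)).
$$
Since $1/s$ is decreasing, $\ell_-\ge\log2$. Restricting the integral (2.6) to $y<\log\lambda<y'$ gives $V(u)\ge2\ell_-\ell_+\ge\ell_+$. On the other hand,
$$
\log u+g(u)=m(\phi_u)=\log\lambda+\ell_+-\ell_-.
$$
It follows that
$$
\log\frac{2u}\lambda=\ell_++(\log2-\ell_-)-g(u)\le\eta(u).
$$
So $A_{2u}$ contains the interval $[0,2ue^{-\eta(u)})$, which proves Step 2.

*Step 3: Conclusion.* By (2.3), the density $2\rho(2u)$ of $\tau/2$ is at most $4\rho(u)$. Using (2.2) and the first two steps,
$$
\int(\psi_0-\psi)^+\,d\ell\le\mathbf E\,\ell([0,\tau]\setminus A_\tau)\le\mathbf E\eta(\tau/2)\le4\,\mathbf E\eta(\tau)\le4\Delta.
$$
Also $\int(\psi-\psi_0)\,d\ell=\mathbf Eg(\tau)=0$. Hence $\int|\psi-\psi_0|\,d\ell\le8\Delta$. At common continuity points $x$, the inversion formula expresses the difference of the two distribution functions as
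$$
\frac1\pi\int_0^\infty\sin(\lambda x)\big(\psi(\lambda)-\psi_0(\lambda)\big)\frac{d\lambda}\lambda,
$$
and (3.1) follows.

If $\Delta=0$, then $\mathbf Ee^{-T\Psi(\lambda)}=\mathbf Ee^{-T\lambda^2}$ for all $\lambda$. The Laplace transform of $T$ is strictly decreasing, so $\Psi(\lambda)=\lambda^2$. The converse is clear. ∎

For $T=1$, formula (2.9) gives $\operatorname{Var}\log|B_1|=\pi^2/8$. Thus every symmetric infinitely divisible $X$ with $\mathbf E\log^2|X|<\infty$ satisfies
$$
d_K(X,G)\le\frac8\pi\Big(\operatorname{Var}\log|X|-\frac{\pi^2}8\Big), \tag{3.5}
$$
where $G$ is the centered normal variable with the same mean logarithm. This is a counterpart of the theorem of [2] that requires no moment of positive order. No linear bound of this kind holds with the excess kurtosis. For the symmetric Poisson process at time $t$, the excess kurtosis has order $1/t$ while the atom at zero has order $t^{-1/2}$.

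We now return to the estimators. For $0<\beta\le2$, let $\mathcal G_\beta$ be the class of laws with ch.f. $(1+\Psi^{\beta/2})^{-1}$. It contains $\mathrm L(\alpha,\gamma)$ for all $\alpha\le\beta$, and $\mathcal G_2$ is the class of all symmetric g.i.d. laws.

**Corollary 1.** *Let the law of $X$ belong to $\mathcal G_\beta$, with $\mathbf E\log^2|X|<\infty$. Then the limit $\alpha_*$ in (1.3) is well defined, $0<\alpha_*\le\beta$, and*
$$
d_K\big(X,\mathrm L(\beta,\gamma_*)\big)\le\frac{8\pi}3\Big(\frac1{\alpha_*^2}-\frac1{\beta^2}\Big). \tag{3.6}
$$
*In particular, $\operatorname{Var}\log|X|\ge\pi^2/6$ for symmetric g.i.d. laws, with equality only for Laplace laws.*

**Proof.** Let $S$ have the Laplace transform $\exp(-s^{\beta/2})$, and take $T=Z^{2/\beta}S$. Then $\mathbf Ee^{-sT}=(1+s^{\beta/2})^{-1}$, so $X\stackrel d=Y_T$ and $B_T$ is $\mathrm L(\beta,1)$. Since $B_T\stackrel d=\sqrt T\,B_1$, (1.2) shows that $\mathbf E\log^2T<\infty$. It also gives $c=\gamma_*$ and $\Delta=\frac{\pi^2}3(\alpha_*^{-2}-\beta^{-2})$. Now apply Theorem 1. ∎

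This answers the two questions of Section 1. If the returns in [5] are treated as i.i.d., then an estimate significantly above 2 is evidence against all symmetric g.i.d. laws with finite log-variance at once. Within that class, a limit close to 2 forces the whole distribution to be close to the Laplace law with scale $\gamma_*$.

Corollary 1 also yields a test. Under the Laplace law, $\sqrt n(\hat\alpha-2)$ is asymptotically normal with variance $88/5$ by [4]. Let $z_\varepsilon$ be the upper $\varepsilon$-quantile of the standard normal law. Rejecting the Laplace hypothesis when
$$
\hat\alpha<2-z_\varepsilon\sqrt{88/(5n)}
$$
has asymptotic level $\varepsilon$, and is consistent against every other symmetric g.i.d. law with finite log-variance.

## 4 Sharp comparison of fractional moments

Write $\|X\|_p=(\mathbf E|X|^p)^{1/p}\in[0,\infty]$ for $p\ne0$. To reach negative orders, we need a Gaussian version of the averaging used in Step 1 above.

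**Proposition 3.** *Let $h$ be bounded and measurable on $(0,\infty)$, with $uh(u)$ superadditive. Then $\mathbf Eh(s\sqrt{Z_k})$ is nondecreasing in each of $s>0$ and $k\in(0,3/2]$.*

**Proof.** Put $f(x)=xh(|x|)$. For nonzero reals with $x_1+x_2+x_3=0$, we have
$$
x_1x_2x_3\big(f(x_1)+f(x_2)+f(x_3)\big)\ge0. \tag{4.1}
$$
Indeed, the left side is invariant under permutations and under a common change of sign. We may therefore assume $x_1,x_2>0$, and then both factors are nonpositive.

Let $\xi$ and $\xi'$ be standard normal, and put
$$
\xi_1=\xi,\qquad\xi_2=\frac{-\xi+\sqrt3\,\xi'}2,\qquad\xi_3=\frac{-\xi-\sqrt3\,\xi'}2.
$$
This Gaussian vector is exchangeable, its coordinates sum to zero, and $\mathbf E(\xi_2\xi_3\mid\xi)=(\xi^2-3)/4$. Taking $x_i=s\xi_i$ in (4.1) and averaging gives
$$
\mathbf E\big((\xi^2-3)\,\xi^2h(s|\xi|)\big)\ge0.
$$
The left side equals $sH'(s)$, where
$$
H(s)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}h(|x|)\,\frac{x^2}{s^3}\,e^{-x^2/(2s^2)}\,dx=\mathbf Eh\big(s\sqrt{2Z_{3/2}}\big).
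$$
This proves the monotonicity in $s$ for $k=3/2$.

For $k<k'$, we have $Z_k\stackrel d=WZ_{k'}$, where $W\le1$ is a $\mathrm{Beta}(k,k'-k)$ variable. Conditioning on $W$ with $k'=3/2$ gives the monotonicity in $s$ for every $k\le3/2$. The same identity then gives the monotonicity in $k$. ∎

**Theorem 2.** *Let $Y$ be a symmetric Lévy process.*

*(a) For every nonzero $p\in(-1,2]$, the function $t\mapsto t^{-1/2}\|Y_t\|_p$ is nondecreasing. At the endpoint $p=-1$, the function $t\mapsto t^{1/2}\int_0^\infty e^{-t\Psi(\lambda)}d\lambda$ is nonincreasing.*

*(b) Let $-1<p<q\le2$ be nonzero, and assume that $\mathbf ET^{p/2}$ and $\mathbf ET^{q/2}$ are finite. Then*
$$
\frac{\|Y_T\|_p}{\|B_T\|_p}\le\frac{\|Y_T\|_q}{\|B_T\|_q}. \tag{4.2}
$$
*The two sides have a common value in $(0,\infty)$ if and only if $Y$ has the law of a positive multiple of $B$.*

When finite, the integral in (a) is $\pi$ times the density of $Y_t$ at zero.

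**Proof.** There are constants $C_p\in(0,\infty)$ such that every $X$ with a nonnegative ch.f. $\psi$ satisfies
$$
\mathbf E|X|^p=
\begin{cases}
C_p\int_0^\infty(1-\psi(\lambda))\lambda^{-1-p}\,d\lambda,&0<p<2,\\[1mm]
C_p\int_0^\infty\psi(\lambda)\lambda^{-1-p}\,d\lambda,&-1<p<0,
\end{cases}
$$
where both sides may be infinite. The first formula follows by scaling $\int_0^\infty(1-\cos\lambda x)\lambda^{-1-p}d\lambda$. The second follows by integrating (2.10) against $s^{-1-p}ds$.

Take $T=t$, so that $\tau=\sqrt{Z/t}$. In both cases, (2.2) and (2.4) give
$$
\mathbf E|Y_t|^p=\frac{C_p}{|p|}\,\mathbf E\big(\tau^{-p}(1-pg_p(\tau))\big).
$$
Weighting the law of $Z$ by $Z^{-p/2}$ produces the law of $Z_{1-p/2}$. Since $g_p=0$ for Brownian motion, we obtain
$$
N_p(t):=\frac{\|Y_t\|_p}{\|B_t\|_p}=\Big(1-p\,\mathbf Eg_p\big(\sqrt{Z_{1-p/2}/t}\big)\Big)^{1/p}. \tag{4.3}
$$
For either sign of $p$, the right side is a strictly decreasing function of the expectation, and equals 1 when the expectation is 0.

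The difference $h_x(u)-\min(x,1)$ lies between $-\min(x,1)$ and $(x-1)^+$. With respect to $x^{-2-p}dx$, the lower bound is integrable if $p<0$ and the upper bound is integrable if $p>0$. We may therefore take expectations inside (2.5). Propositions 1 and 3 show that
$$
\mathbf Eg_p(s\sqrt{Z_k})\ \text{ is nondecreasing in }s>0\text{ and in }k\in(0,3/2]. \tag{4.4}
$$

As $0<1-p/2<3/2$, (4.3) and (4.4) prove the first claim in (a) for $p<2$. For $p=2$ the function is constant. For the endpoint, (2.2) and monotone convergence give
$$
\sqrt t\int_0^\infty e^{-t\Psi(\lambda)}d\lambda=\sqrt t\;\mathbf E|A_\tau|=\Gamma(3/2)\lim_{x\to\infty}\mathbf Eh_x\big(\sqrt{Z_{3/2}/t}\big),
$$
which is nonincreasing by Proposition 3.

We prove (b) first for $T=t$ and $q<2$. The inequality is trivial if $N_p(t)=0$, and follows from Lyapunov's inequality if $N_p(t)=\infty$. Otherwise, rescale $Y$ so that $N_p(t)=1$. The product
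$$
\big(\mathbf 1\{u\lambda\in A_u\}-\mathbf 1\{\lambda\le1\}\big)\big(\lambda^{-1-p}-\lambda^{-1-q}\big)
$$
is nonnegative. Hence $g_q(u)\le g_p(u)$, and a finite common value forces $A_u=[0,u]$ up to a null set. Using (4.4),
$$
\mathbf Eg_q\big(\sqrt{Z_{1-q/2}/t}\big)\le\mathbf Eg_p\big(\sqrt{Z_{1-q/2}/t}\big)\le\mathbf Eg_p\big(\sqrt{Z_{1-p/2}/t}\big)=0.
$$
By (4.3), $N_q(t)\ge1$. If $N_q(t)=1$, then $A_u=[0,u]$ up to a null set for almost every $u$. In that case (2.2) and continuity give $\Psi(\lambda)=\lambda^2$. The inequality for $q=2$ follows by letting $q\uparrow2$, and its equality case follows by inserting an intermediate order.

For a general $T$, let $Q_p$ be the probability measure proportional to $t^{p/2}\,\mathbf P(T\in dt)$. The ratio $dQ_q/dQ_p$ is increasing, so $Q_q$ stochastically dominates $Q_p$. We use in turn the monotonicity of power means, part (a), and the case just proved:
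$$
\Big(\int N_p^p\,dQ_p\Big)^{1/p}\le\Big(\int N_p^q\,dQ_p\Big)^{1/q}\le\Big(\int N_p^q\,dQ_q\Big)^{1/q}\le\Big(\int N_q^q\,dQ_q\Big)^{1/q}.
$$
The outer terms are the two sides of (4.2). If they have a common value in $(0,\infty)$, then the last step shows that $N_p(t)=N_q(t)\in(0,\infty)$ for some $t$. Hence $Y$ is a multiple of $B$ in law. The converse is clear. ∎

For an exponential time, $\mathbf E|B_T|^p=\Gamma(1+p)$. Thus every symmetric g.i.d. variable $X$ satisfies the sharp inequality
$$
\Big(\frac{\mathbf E|X|^p}{\Gamma(1+p)}\Big)^{1/p}\le\Big(\frac{\mathbf E|X|^q}{\Gamma(1+q)}\Big)^{1/q},\qquad-1<p<q\le2,\quad pq\ne0. \tag{4.5}
$$
It follows that the fractional moment method of Kozubowski [10] shares the property found for $\hat\alpha$.

**Corollary 2.** *Let $0<p<q<2$, and let $X$ be symmetric g.i.d. with $0<\mathbf E|X|^q<\infty$. Exactly one Linnik law has the same absolute moments of orders $p$ and $q$ as $X$. Its index equals 2 only if $X$ is Laplace.*

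**Proof.** By the moment formula of [4, 10], for $0<r<\alpha$ the moment $\mathbf E|L|^r$ equals $\gamma^r(\pi r/\alpha)/\sin(\pi r/\alpha)$ times a factor depending only on $r$. Therefore
$$
\log\frac{\|L\|_q}{\|L\|_p}=\text{const}+\sum_{j\ge1}\frac{\zeta(2j)}j\,\frac{q^{2j-1}-p^{2j-1}}{\alpha^{2j}}.
$$
This is continuous and strictly decreasing in $\alpha\in(q,2]$, and tends to infinity as $\alpha\downarrow q$. By Theorem 2, $\log(\|X\|_q/\|X\|_p)$ is at least its value at $\alpha=2$, with equality only for Laplace laws. This determines $\alpha$, and either moment then determines $\gamma$. ∎

Both inequalities pass to higher dimensions.

**Corollary 3.** *Let $Y$ be a symmetric Lévy process in $\mathbb R^d$, let $B$ be an isotropic Brownian motion, and let $|\cdot|$ be the Euclidean norm. Under the moment assumptions of Theorems 1 and 2, respectively, we have $\operatorname{Var}\log|Y_T|\ge\operatorname{Var}\log|B_T|$ and (4.2).*

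**Proof.** Let $\omega$ be uniform on the unit sphere, so that $|\langle x,\omega\rangle|\stackrel d=|x|\,|\omega_1|$. Then $\|Y_T\|_p/\|B_T\|_p$ is the power mean of order $p$, over $\omega$, of the corresponding ratios for the projections. Hence (4.2) follows from Theorem 2 and the monotonicity of power means. Similarly, conditioning on $\omega$ and using Theorem 1,
$$
\operatorname{Var}\log|\langle Y_T,\omega\rangle|\ge\mathbf E\operatorname{Var}\big(\log|\langle Y_T,\omega\rangle|\ \big|\ \omega\big)\ge\operatorname{Var}\log|\langle B_T,\omega\rangle|.
$$
Subtract $\operatorname{Var}\log|\omega_1|$ from both sides. ∎

## 5 Testing the bounds on examples

**The linear order in (3.6) is optimal.** Take $X$ to be $\mathrm L(\alpha,1)$ and let $\alpha\uparrow\beta$. Then $\alpha_*=\alpha$, $\gamma_*=1$, and the right side of (3.6) has order $\beta-\alpha$. Let $w\ge0$ be a nonzero smooth function supported in $[2,3]$, and put $\varphi(x)=\int w(\lambda)\cos(\lambda x)\,d\lambda$. Comparing the expectations of $\varphi$ under the two laws, and integrating by parts, gives
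$$
d_K\big(X,\mathrm L(\beta,1)\big)\int_{\mathbb R}|\varphi'(x)|\,dx\ge\int w(\lambda)\Big(\frac1{1+\lambda^\alpha}-\frac1{1+\lambda^\beta}\Big)d\lambda.
$$
The right side is at least a positive constant times $\beta-\alpha$. Thus $\Delta$ in (3.1) cannot be replaced by a quantity that is $o(\Delta)$.

**Symmetry cannot be dropped.** Let $\mathbf P(N=k)=(1-\theta)\theta^k$ for $k\ge0$, and put $X=Z_{N+1}-N$. Its ch.f. is
$$
\Big(1+\frac{-i\lambda+\theta(1-e^{-i\lambda})}{1-\theta}\Big)^{-1}.
$$
So $X$ is a Lévy process with positive drift and negative unit jumps, stopped at an exponential time, and is g.i.d. by [9].

Let $\varphi(x)=(\log|x|+\mathbb C)^2$ and $J_k=\mathbf E\varphi(Z_{k+1}-k)$. We have $\mathbf E\varphi(Z_1)=\mathbf E\varphi(Z_2)=\pi^2/6$ and $\int_0^1\varphi=1+(1-\mathbb C)^2$. Since $(1-x)e^x\le1$,
$$
J_1=\frac1e\Big(\int_0^\infty(1+x)e^{-x}\varphi(x)\,dx+\int_0^1(1-x)e^x\varphi(x)\,dx\Big)\le\frac{\pi^2/3+1+(1-\mathbb C)^2}e<1.644.
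$$
On the other hand, $J_0=\pi^2/6>1.6449$. The density of $Z_{k+1}$ is at most 1 and $\mathbf E|Z_{k+1}-k|\le2k+1$, so $J_k=O(k)$. For small $\theta>0$, we conclude that
$$
\operatorname{Var}\log|X|\le\mathbf E\varphi(X)=J_0+\theta(J_1-J_0)+O(\theta^2)<\frac{\pi^2}6.
$$

**An upper restriction on the orders is needed.** Let $\mathbf P(X=k)=\frac{1-\theta}{1+\theta}\,\theta^{|k|}$ for $k\in\mathbb Z$. This law is symmetric g.i.d., with $\Psi(\lambda)=2\theta(1-\theta)^{-2}(1-\cos\lambda)$. Put $\theta=e^{-M}$ and let $M\to\infty$.

For $1\le s\le7/5$ and $k\ge2$, the numbers $k^se^{1-k}$ are less than 1 and summable. Hence $\mathbf E|X|^{sM}\sim2e^{-M}$ and $\|X\|_{sM}\to e^{-1/s}$. With $p=M$ and $q=7M/5$, Stirling's formula gives
$$
\frac{\|X\|_q}{\|X\|_p}\longrightarrow e^{2/7}<\frac75=\lim_{M\to\infty}\frac{\Gamma(1+q)^{1/q}}{\Gamma(1+p)^{1/p}}.
$$
So (4.5) fails for some large orders.

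## 6 Concluding remarks

The log-moment estimator of [4] keeps its meaning well outside the two-parameter model for which it was designed. On the symmetric g.i.d. laws with finite log-variance, its limit is always an admissible index, and the gap between this limit and 2 controls the distance to a Laplace law. The limit of the fractional moment estimator is admissible as well. In one dimension, the only structural property of $\Psi$ that the proofs use is the subadditivity of $\sqrt\Psi$.

Several questions remain. We have not optimized the constant $8/\pi$ in (3.1), and we do not know the infimum of $\operatorname{Var}\log|X|$ over asymmetric g.i.d. laws. The range $(-1,2]$ covers every order at which a Linnik law with $\alpha<2$ has a finite absolute moment, but we have not determined the largest range in which (4.5) holds. We also do not know whether (4.2) holds for all orders when $T$ is constant.
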